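# The Price of No Feedback for Age-of-Information in the Presence of Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time-average age-of-information can be lost by giving up acknowledgments. We allow arbitrary arrivals, service times, servers, flows and resource constraints. The main assumption is that a delivery error occurs after service and does not itself affect the queueing system, which the scheduler observes. Over one hop with independent errors, the best policy without feedback is within a factor $2+\sqrt3$ of the best policy with perfect feedback, and no smaller constant holds for all systems. If the errors have arbitrary memory and the conditional success probabilities lie in $[p_-,p_+]\subset(0,1)$, the worst-case factor is exactly $(\sqrt\theta+\sqrt{1+\theta})^2$, where $\theta=p_+(1-p_-)^2/(p_-(2-p_-))$. Over fixed routes of $h$ hops, whose relays forward their freshest packet on a central schedule, it is $2hp_+(1-p_-)/p_-+O(\sqrt h)$. Finally, a nonnegative nondecreasing age penalty $f$ admits a constant factor for all systems if and only if $f(2x)\le Kf(x)$ for some $K$ and all $x>0$.

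## I. Introduction

A remote monitor or controller is only as good as the status information it holds. The *age-of-information* (AoI) [1] measures the staleness of this information by the time since the freshest received update was generated. When updates can be lost, acknowledgments tell the sender when to retry and when to save its resources. Many sensors and broadcast links, however, have no return channel.

Chen and Huang [2] introduced a queue in which each served packet reaches the destination with probability $p$. They chose to work without feedback, because acknowledgments take time and cause interference, and they computed the peak age of five policies for the $M/M/1$ case. Their choice raises a basic question: *how much freshness can it cost to have no feedback?* We call the ratio of the optimal average ages without and with feedback the *price of no feedback*.

The existing answers concern particular models.

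- For an energy harvesting sensor with an infinite battery and instantaneous transmissions, [3] finds both optima within broad policy classes. Their ratio is $2-p$. Related comparisons appear in [4], [5].
- In a slotted broadcast network with fresh packets in every slot, a randomized policy that needs no feedback is within a factor $2$ of optimal [6].
- For renewal arrivals, [7] gives a randomized policy that observes neither arrivals nor deliveries. Its guaranteed factor is at least $3$ and grows with the variance of the inter-arrival times.
- Lower bounds and rate-constrained policies without feedback are given in [8].
- Under separate sampling and transmission budgets, [9] finds an optimal policy with instantaneous feedback, and [10] gives a $4$-approximation for delayed feedback.

These analyses depend on explicit formulas or lower bounds for the optimal age. Such tools are generally unavailable once queues, random service times, finite batteries and channel memory are combined. We instead compare the two optima without computing either, for all systems in which errors follow service as in [2]. We obtain three results.

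1. **One hop.** Every feedback policy can be turned into a policy without feedback that uses resources in the same way. With independent errors, the age of every flow over every horizon grows by a factor of at most $2+\sqrt3\approx3.73$ (Theorem 1). We find the exact worst-case price for each $p$, and for each range $[p_-,p_+]\subset(0,1)$ of success probabilities of a channel with memory (Theorem 2).
2. **Several hops.** On centrally scheduled fixed routes of $h$ hops, the worst-case price is linear in $h$, and we find its slope. For independent errors it is $2(1-p)h+O(\sqrt h)$ (Theorem 3).
3. **Nonlinear penalties.** For a nonnegative nondecreasing penalty [11], the price is bounded over all systems exactly when the penalty satisfies a doubling condition (Theorem 4).

Our lower bounds use systems built for the purpose, with instantaneous transmissions and imposed silent periods. A particular queue may have a smaller price. We study time averages and make no claim about peak age.

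Our policy runs the feedback policy on simulated acknowledgments. This device is known: it is the random-path method of stochastic probing [12], [13] and the decoupled tangent sequence of probability theory [14]. The guarantees in [12], [13] concern maximization. The age at a given time is a minimum, and for minima the adaptivity gap can be unbounded [15]. What is new here is an inequality that holds after integrating over time, together with systems in which no policy without feedback beats it.

Section II gives the model and Section III the policy. Sections IV and V treat one hop, Section VI several hops, and Section VII nonlinear penalties. Section VIII evaluates the formulas, and Section IX concludes.

## II. System Model

The system carries one or more flows and evolves in steps $n=1,2,\dots$. Its *history* is $H_n=(a_1,o_1,\dots,a_n,o_n)$. Step $n$ has three parts.

1. The scheduler chooses an action $a_n$ from a set determined by $H_{n-1}$.
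2. An observation $o_n$ is drawn from a distribution determined by $(H_{n-1},a_n)$. The history $H_n$ specifies the current time $d_n\ge d_{n-1}$, where $d_0=0$. It also specifies, for each flow, whether one of its transmissions completes in this step.
3. The channel draws the outcome $B_n$ from a distribution $P_n(\cdot\mid H_n,B_1,\dots,B_{n-1})$. The outcome has one bit per flow, equal to $1$ if a transmission completes successfully.

All spaces are standard Borel and all rules are measurable. Several steps may occur at the same time. Actions may include sampling, preempting, retransmitting, choosing a server or setting a timer. Observations may include arrivals, service completions and harvested energy. Packets may complete out of order. The essential restriction is that the outcomes do not enter the action sets or the distribution in part 2.

A *feedback policy* chooses $a_n$ using $H_{n-1}$ and all earlier outcomes. A *blind policy* uses $H_{n-1}$ only. Both may use private randomness. A policy is *feasible* if $d_n\to\infty$ almost surely and the law of $H=(H_n)$ meets any prescribed constraints, such as an average energy budget. The five policies of [2] are blind. A policy that uses delayed or noisy acknowledgments is a special feedback policy.

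**Routes and age.** Each flow follows a fixed route with nodes $0,1,\dots,h$. Node $0$ is the source, node $h$ is the destination, and link $k$ joins nodes $k-1$ and $k$. The model of [2] has $h=1$.

A transmission completing on link $1$ in step $n$ carries a time-stamp $g_n\in[0,d_n]$. One completing on link $k\ge2$ carries the freshest packet that node $k-1$ held just after an earlier step $e_n<n$. The link, and $g_n$ or $e_n$, are specified by $H_n$. Thus a relay transmits when scheduled, whether or not it has anything new. All nodes initially hold time-stamp $0$.

We analyze one flow at a time, and from now on $B_n$ denotes the bit of that flow. Let $\delta(t)$ be the largest time-stamp at the destination at time $t$. The age is

$$\Delta(t)\triangleq t-\delta(t)=\int_0^t\mathbf 1\{\delta(t)\le s\}\,ds. \tag{1}$$

For a policy $\pi$, put

$$A_T(\pi)\triangleq\mathbb E\int_0^T\Delta(t)\,dt .$$

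The average age is $\limsup_{T\to\infty}A_T/T$. With several flows, we replace $A_T$ by a nonnegative weighted sum over flows. The *price* of a system is the infimum of the average age over feasible blind policies, divided by the infimum over feasible feedback policies. It is defined when the latter is positive and finite.

**The channel.** Let $l_n\le u_n$ be functions of $H_n$ such that a transmission completing in step $n$ succeeds with probability in $[l_n,u_n]$, whatever the earlier outcomes are. Put $q_n\triangleq1-l_n$. We assume that there are constants $\theta,\kappa\ge0$ with

$$u_nq_n^2\le\theta(1-q_n^2),\qquad u_nq_n\le\kappa(1-q_n) \tag{2}$$

for all transmissions. There are two main cases.

*Independent errors.* The success probability is any function of $H_n$. It may depend on time, on the transmit power or on an observed channel state. Then $l_n=u_n$, and (2) holds with $\theta=1/2$ and $\kappa=1$.

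*Errors with memory.* All conditional success probabilities lie in $[p_-,p_+]$, where $0<p_-\le p_+<1$. Hidden Markov channels whose states have success probabilities in this range are an example. Then (2) holds with

$$\theta=\frac{p_+(1-p_-)^2}{p_-(2-p_-)},\qquad \kappa=\frac{p_+(1-p_-)}{p_-}. \tag{3}$$

We write $\Pi_h(p_-,p_+)$ for the supremum of the price over all such systems with $h$ hops. The channel of [2] is the case $p_-=p_+=p$.

Finally, define

$$\rho\triangleq\sqrt{\frac{\theta}{1+\theta}},\qquad r\triangleq\frac{\kappa}{1+\kappa},\qquad C(\theta)\triangleq\frac{1+\rho}{1-\rho}=\big(\sqrt\theta+\sqrt{1+\theta}\big)^2 .$$

## III. Scheduling with Simulated Feedback

### A. The Policy

Let $\pi$ be a feasible feedback policy. The blind policy $\pi^\circ$ privately draws a *virtual outcome* $V_n$, for all flows jointly, from $P_n(\cdot\mid H_n,V_1,\dots,V_{n-1})$. It then acts as $\pi$ would if the virtual outcomes were real.

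By induction on $n$, the pair $(H,V)$ under $\pi^\circ$ has the same law as $(H,B)$ under $\pi$. In particular, $\pi^\circ$ is feasible. Let $\tilde\delta$ and $\tilde\Delta$ be the time-stamp and age computed from $V$. Then

$$\mathbb E\int_0^T\tilde\Delta(t)\,dt=A_T(\pi). \tag{4}$$

The whole of $(H,V)$ can be generated before any real outcome is drawn. Hence, for every finite set $I$ of transmissions determined by $(H,V)$,

$$\mathbb P(B_n=0\text{ for all }n\in I\mid H,V)\le\prod_{n\in I}q_n. \tag{5}$$

### B. Analyzing a Run

Let $\mathcal F_n$ be generated by $H_n$ and the real and virtual outcomes of all flows before step $n$. Given $\mathcal F_n$, the bits $V_n$ and $B_n$ are independent.

A *run* is specified by a stopping time $\sigma$ and a set of *relevant* transmissions $n\ge\sigma$, where the relevance of step $n$ is determined by $\mathcal F_n$. The run ends at the first relevant step $\tau$ with $V_\tau=1$. It consists of the relevant steps in $[\sigma,\tau]$. Its *weight* is

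$$R\triangleq\mathbf 1\{\tau<\infty\}\prod_{n\text{ in the run}}q_n .$$

The run is a *miss* if $\tau<\infty$ and all its transmissions really fail.

**Lemma 1.** *On $\{\sigma<\infty\}$, we have $\mathbb E\{R^2\mid\mathcal F_\sigma\}\le\rho^2$ and $\mathbb P(\text{miss}\mid\mathcal F_\sigma)\le r$.*

*Proof.* For the first claim take $(\phi_n,c_n,z)=(q_n^2,q_n^2,\rho^2)$. For the second take $(\phi_n,c_n,z)=(1-B_n,q_n,r)$. In both cases (2) rearranges to

$$c_n\,[u_n+(1-u_n)z]\le z .$$

For $n\ge\sigma$, let $M_n$ be the product of $\phi_k$ over the steps $k<n$ of the run, multiplied by $z$ if $\tau\ge n$. Then $M_\sigma=z$, and $M_n$ changes only at steps of the run. At such a step, conditional independence gives

$$\mathbb E\{\phi_n[V_n+(1-V_n)z]\mid\mathcal F_n\}\le c_n[u_n+(1-u_n)z]\le z .$$

So $M_n$ is a nonnegative supermartingale. On $\{\tau<\infty\}$ it eventually equals $R^2$ in the first case and the indicator of a miss in the second. Fatou's lemma gives both claims. ∎

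## IV. AoI over a Single Hop

In this section $h=1$. Fix $T$ and write $A\triangleq A_T(\pi)$, which is at most $T^2/2$.

### A. Analyzing the Virtual Deliveries

We list the virtual deliveries that are informative in the sense of [2]. Set $n_0=0$ and $G_0=0$. For $i\ge1$, consider the run that starts at step $n_{i-1}+1$ and whose relevant transmissions are those with $g_n>G_{i-1}$. Let $R_i$ be its weight and $n_i$ its last step, and put

$$G_i\triangleq g_{n_i},\qquad D_i\triangleq d_{n_i}.$$

If this run never ends, set $D_j=\infty$ and $R_j=0$ for all $j\ge i$. We have $\tilde\delta(t)=G_j$ for $t\in[D_j,D_{j+1})$.

For each $s\ge0$ we use one more run. It starts at the first step with $d_n>s$, and its relevant transmissions are those with $g_n>s$. Let $Q_s$ be its weight. If $s\in[G_{i-1},G_i)$, this run ends at $n_i$, because all earlier virtual successes have time-stamps at most $G_{i-1}$.

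Define

$$Z_i\triangleq\int_{G_{i-1}}^{G_i}Q_s\,ds\quad\text{if }D_i\le T,\qquad Z_i\triangleq0\quad\text{otherwise},$$

$$Y_j\triangleq\min(D_{j+1},T)-\min(D_j,T).$$

**Lemma 2.** *We have $\mathbb E\sum_jY_j^2\le2A$ and $\mathbb E\sum_iZ_i^2\le2\rho^2A$.*

*Proof.* On $[D_j,D_{j+1})$ we have $\tilde\Delta(t)\ge t-D_j$. Integrating and using (4) gives the first bound.

On $[G_{i-1},G_i)$ the function $Q_s$ is nondecreasing, since raising $s$ removes factors from the product. Therefore, if $D_i\le T$,

$$Z_i^2=2\int_{G_{i-1}}^{G_i}Q_s\int_{G_{i-1}}^{s}Q_{s'}\,ds'\,ds\le2\int_{G_{i-1}}^{G_i}(s-G_{i-1})\,Q_s^2\,ds .$$

Here $s<G_i\le D_i$, so step $n_i$ has not occurred by time $s$. Thus $\tilde\delta(s)\le G_{i-1}$, which gives $s-G_{i-1}\le\tilde\Delta(s)$. Summing over $i$,

$$\sum_iZ_i^2\le2\int_0^T\tilde\Delta(s)\,Q_s^2\,ds .$$

The value $\tilde\Delta(s)$ is known when the run defining $Q_s$ starts. By Lemma 1,

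$$\mathbb E\{\tilde\Delta(s)Q_s^2\}\le\rho^2\,\mathbb E\tilde\Delta(s).$$

Integrating and using (4) gives the second bound. ∎

### B. Bounding the Price

**Theorem 1.** *Consider a one-hop system satisfying (2). For every feasible feedback policy $\pi$, the blind policy $\pi^\circ$ produces the same law of $H$, and*

$$A_T(\pi^\circ)\le C(\theta)\,A_T(\pi)$$

*for every flow and every $T$. With independent errors, the price is therefore at most $C(1/2)=2+\sqrt3$.*

*Proof.* By (1) and (5),

$$A_T(\pi^\circ)\le\mathbb E\iint_{0\le s\le t\le T}\ \prod_{n:\ g_n>s,\ d_n\le t}q_n\ ds\,dt, \tag{6}$$

where the product is over the transmissions of the flow. Where $\tilde\delta(t)\le s$, we bound the product by $1$. By (1) and (4), this region contributes at most $A$.

Every other pair $(s,t)$ lies in a rectangle $[G_{i-1},G_i)\times[D_j,D_{j+1})$ with $1\le i\le j$ and $D_j\le T$. On this rectangle, the runs defining $Q_s,R_{i+1},\dots,R_j$ are disjoint. All their transmissions have $g_n>s$ and $d_n\le t$. So the product in (6) is at most $Q_sR_{i+1}\cdots R_j$. Integrating over the rectangles gives

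$$A_T(\pi^\circ)\le A+\sum_{k\ge0}\mathbb E\sum_{i\ge1}Z_iR_{i+1}\cdots R_{i+k}\,Y_{i+k}. \tag{7}$$

For $j>i$, the product $Z_iR_{i+1}\cdots R_{j-1}$ is known when the run defining $R_j$ starts, and it is zero if that run never starts. Applying Lemma 1 $k$ times and then Lemma 2, we get

$$\mathbb E\sum_i(Z_iR_{i+1}\cdots R_{i+k})^2\le\rho^{2k}\,\mathbb E\sum_iZ_i^2\le2\rho^{2k+2}A .$$

By the Cauchy–Schwarz inequality and Lemma 2, the $k$-th term of the series in (7) is at most $2\rho^{k+1}A$. Hence

$$A_T(\pi^\circ)\le A+\frac{2\rho}{1-\rho}A=C(\theta)A .\qquad∎$$

*Remark.* In a slotted system, count each transmission as completing at the start of its slot. The usual slotted average age is then ours plus $1/2$, so the bound carries over. For example, simulating the optimal policy of [9] gives a factor below $2+\sqrt3$ for the problem of [10], for every feedback delay, in place of the factor $4$ proved there.

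## V. AoI in the Worst Case

To show that Theorem 1 is tight, we must control every blind policy, and not only $\pi^\circ$. We do so by building systems in which the same lower bound applies to every schedule. The construction is given for general $h$, since Section VI also uses it.

### A. Analyzing a Frame

A *burst* is a positive, finite number of instantaneous transmissions on one link. After each transmission, the scheduler decides whether to continue. A burst *fails* if all its transmissions fail. A *sweep* consists of one burst on each of the links $1,\dots,h$, in this order and at a single instant. Link $1$ carries a packet generated at that instant, and each relay sends the freshest packet it then holds.

Fix $N\ge1$ and $q\in(0,1-p_-)$. A *locked period* consists of silent intervals of lengths $X_0,\dots,X_N$, separated by $N$ sweeps. Here $X_0=1$, and each $X_j$ is a prescribed positive bounded function of the burst sizes in the first $j$ sweeps.

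Let $\mathbf k$ be the array of all $Nh$ burst sizes. Let $b(\mathbf k)$ be the expected area under the age curve during the locked period, assuming that all nodes start with age zero and that bursts fail independently, a burst of size $k$ with probability $q^k$.

**Lemma 3.** *Let the entries of $\mathbf k$ be independent and geometric on $\{1,2,\dots\}$ with parameter $p_+$. Then*

$$\Pi_h(p_-,p_+)\ge\frac{\mathbb E\,b(\mathbf k)}{\frac12\mathbb E\sum_{j=0}^NX_j^2}. \tag{8}$$

*Proof.* **The system.** There is one flow. In a *free period*, the scheduler may perform sweeps whenever it likes, including at the endpoints. The system opens with a free period of length $1$ and then proceeds in frames. A frame is a locked period followed by a free period, and its total length is $c\,b(\mathbf k)$, where $c=2N+4$.

The free period has positive length, because $\sum_jX_j\ge1$ gives

$$b(\mathbf k)\ge\frac12\sum_jX_j^2\ge\frac{(\sum_jX_j)^2}{2N+2}>\frac1c\sum_jX_j .$$

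Also $b(\mathbf k)\le(\sum_jX_j)^2/2$, so all frame lengths are at most some constant $F\ge1$.

Each transmission uses one of $m$ subchannels, chosen by the scheduler. A hidden subchannel $\Gamma$ is drawn uniformly once and for all. It has success probability $p_+$, and the others have $p_-$. Given $\Gamma$, errors are independent. All conditional success probabilities then lie in $[p_-,p_+]$.

**Blind policies.** Choose $\varepsilon\in(0,1)$ with

$$(1-p_-)^{1-\varepsilon}(1-p_+)^{\varepsilon}\ge q .$$

Under a blind policy, $H$ is independent of $\Gamma$, and the errors are independent given $(H,\Gamma)$. Condition on $H$ and consider one frame.

At most $Nh/\varepsilon$ subchannels carry more than a fraction $\varepsilon$ of some burst of the locked period. If $\Gamma$ is not one of them, every such burst of size $k$ fails with probability at least $q^k$. Additional failures and larger initial ages can only increase the age. So the expected area in the frame is at least

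$$\Big(1-\frac{Nh}{\varepsilon m}\Big)b(\mathbf k)=\Big(1-\frac{Nh}{\varepsilon m}\Big)\frac{\text{length of the frame}}{c}.$$

The frames contained in $[0,T]$ have total length at least $T-1-F$. Hence every blind policy has average age at least

$$\Big(1-\frac{Nh}{\varepsilon m}\Big)\frac1c. \tag{9}$$

**A feedback policy.** Fix $\eta\in(0,1)$. At time $0$, test every subchannel often enough to select one with success probability $p_+$, except with probability $\eta$. No test is needed if $p_-=p_+$. Use only the selected subchannel afterwards, and continue every burst until its first success. In each free period, sweep at both endpoints and at intervals of at most $\eta$.

Every sweep resets all ages to zero, so the age never exceeds $F$. Given a correct selection, the frames are independent and identically distributed, and $\mathbf k$ has the law in the statement. By the renewal-reward theorem, the average age is at most

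$$\frac{\frac12\mathbb E\sum_jX_j^2}{c\,\mathbb E\,b(\mathbf k)}+\eta+\eta F. \tag{10}$$

Divide (9) by (10), let $\eta\to0$, and then let $m\to\infty$. ∎

### B. Computing the Price

**Theorem 2.** *For $0<p_-\le p_+<1$, we have $\Pi_1(p_-,p_+)=C(\theta)$, with $\theta$ as in (3). In particular, for independent errors with success probability $p\in(0,1)$,*

$$\Pi_1(p,p)=\frac{\sqrt{3-3p+p^2}+(1-p)}{\sqrt{3-3p+p^2}-(1-p)}, \tag{11}$$

*which tends to $2+\sqrt3$ as $p\to0$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Lemma 3 with $h=1$ and burst sizes $k_1,\dots,k_N$. Put

$$\rho_q^2\triangleq\mathbb E\,q^{2k_1}=\frac{p_+q^2}{1-(1-p_+)q^2},\qquad X_j\triangleq\prod_{i=1}^j\frac{q^{k_i}}{\rho_q}.$$

Each $X_j$ is positive and bounded, and $\mathbb EX_j^2=1$.

For $i<j$, silent interval $i$ adds $X_i$ to the age during interval $j$ exactly when bursts $i+1,\dots,j$ all fail. Since $X_iq^{k_{i+1}+\dots+k_j}=\rho_q^{\,j-i}X_j$, we obtain

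$$b(\mathbf k)=\frac12\sum_jX_j^2+\sum_{i<j}X_iX_j\,q^{k_{i+1}+\dots+k_j}=\sum_{j=0}^NX_j^2\Big(\frac12+\sum_{i=1}^j\rho_q^{\,i}\Big).$$

The right side of (8) therefore equals

$$\frac1{N+1}\sum_{j=0}^N\Big(1+2\sum_{i=1}^j\rho_q^{\,i}\Big),$$

which tends to $(1+\rho_q)/(1-\rho_q)$ as $N\to\infty$. As $q\uparrow1-p_-$, we have $\rho_q\to\rho$. This proves $\Pi_1=C(\theta)$. When $p_-=p_+=p$, we have $\rho^2=(1-p)^2/(3-3p+p^2)$, which gives (11). ∎

*Remark.* For fixed $p_+$, the price $C(\theta)$ diverges as $p_-\to0$. So some restriction on channel memory, such as (2), is necessary.

## VI. AoI over Multiple Hops

With relays, the real and virtual packets can be at different nodes. We handle this by following one real packet through successive virtual traversals of the route.

### A. Analyzing a Cycle

Work under $\pi^\circ$ and fix $T$. We define *cycles* $j=0,1,\dots$. Cycle $j$ begins at time $x_j$, with $x_0=0$, and consists of runs $(j,1),\dots,(j,h)$. Run $(0,1)$ starts at step $1$, and each later run starts at the step after the preceding run ends. Let $\tau_{j,k}$ be the last step of run $(j,k)$.

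- In run $(j,1)$, the relevant transmissions are those on link $1$ with $g_n>x_j$.
- In run $(j,k)$ with $k\ge2$, they are those on link $k$ with $e_n\ge\tau_{j,k-1}$.

Let $x_{j+1}$ be the time of step $\tau_{j,h}$. If cycle $j$ never ends, all later $x_i$ are infinite. Put

$$\ell_j\triangleq\min(x_{j+1},T)-\min(x_j,T).$$

By induction on $k$, step $\tau_{j,k}$ is the first at which node $k$ virtually holds a time-stamp above $x_j$. Therefore

$$\tilde\Delta(t)\ge t-x_j\qquad\text{for }t\in[x_j,x_{j+1}). \tag{12}$$

Let $\Lambda$ be the number of failures before the $h$-th success in independent trials with failure probability $r$. Its mean is $\kappa h$.

**Lemma 4.** *There are indicators $\chi_{i,j}$, for $0\le i\le j$, such that*

$$\Delta(t)\le S_j\triangleq\sum_{i=0}^j\ell_i\chi_{i,j}\qquad\text{for }t\in[x_j,x_{j+1})\cap[0,T].$$

*They satisfy $\chi_{j,j}=1$ and $\mathbb E\{\chi_{i,i+k}\mid\ell_i\}\le\mathbb P(\Lambda\ge k-1)$.*

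*Proof.* When cycle $i+1$ starts, place a token at node $0$. A token at node $k-1$ waits for the next run on link $k$. When that run ends, the token moves to node $k$, unless the run is a miss.

If the token is at a node $k\ge1$, that node really holds a time-stamp above $x_{i+1}$. For $k=1$, this follows from the definition of relevance. For $k\ge2$, every relevant transmission of the run was loaded after the token reached node $k-1$, so the claim follows by induction.

Let $L_i$ be the number of misses that the token suffers, with $L_i=0$ if cycle $i$ never ends. By Lemma 1, each of its trials is a miss with probability at most $r$, given everything before that trial. There are no further trials after $h$ moves, or after a run that never ends. Coupling the trials one at a time with independent trials shows that $L_i$ is stochastically dominated by $\Lambda$, given the information at the start of cycle $i+1$. This information includes $\ell_i$. Hence the indicators

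$$\chi_{i,j}\triangleq\mathbf 1\{L_i\ge j-i-1\}$$

satisfy the last sentence of the lemma.

Now suppose that $s\in[x_i,x_{i+1})$, $t\in[x_j,x_{j+1})$ and $\delta(t)\le s\le t$. If $j\le i+1$, then $\chi_{i,j}=1$ trivially. Otherwise cycles $i+1,\dots,j-1$ have ended without the token reaching node $h$. The token suffered a miss in each of them, so again $\chi_{i,j}=1$. The bound on $\Delta(t)$ follows from (1). ∎

### B. Computing the Price

**Theorem 3.** *In an $h$-hop system satisfying (2), every feasible feedback policy $\pi$ obeys*

$$A_T(\pi^\circ)\le\Big(2\kappa h+4+4\sqrt{1+3h\kappa(1+\kappa)}\Big)A_T(\pi)$$

*for every flow and every $T$. Conversely, for $0<p_-\le p_+<1$ and $\kappa$ as in (3),*

$$\Pi_h(p_-,p_+)\ge1+2\kappa h .$$

*Thus $\Pi_h(p_-,p_+)=2\kappa h+O(\sqrt h)$ for fixed $p_-$ and $p_+$.*

*Proof.* By (4) and (12), $\mathbb E\sum_j\ell_j^2\le2A_T(\pi)$. Lemma 4 and the Cauchy–Schwarz inequality give

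$$A_T(\pi^\circ)\le\sum_{k\ge0}\mathbb E\sum_i\ell_i\chi_{i,i+k}\,\ell_{i+k}\le2A_T(\pi)\sum_{k\ge0}\sqrt{\mathbb P(\Lambda\ge k-1)}. \tag{13}$$

The negative binomial variable $\Lambda$ has variance $v=h\kappa(1+\kappa)$. Its fourth central moment is

$$\mu_4=3v^2+v+6v^2/h\le(1+3v)^2 .$$

The terms $k=0,1$ of the last sum in (13) equal $1$. By Markov's inequality, the other terms add up to

$$\int_0^\infty\sqrt{\mathbb P(\Lambda\ge x)}\,dx\le\kappa h+\int_0^\infty\min\Big(1,\frac{\sqrt{\mu_4}}{y^2}\Big)dy=\kappa h+2\mu_4^{1/4}.$$

This proves the upper bound.

For the lower bound, apply Lemma 3 with $X_j=1$ for all $j$. After averaging over $\mathbf k$, the bursts fail independently with probability

$$r_q\triangleq\frac{p_+q}{1-(1-p_+)q}.$$

Define $\Lambda_q$ like $\Lambda$, with $r_q$ in place of $r$. For $1\le i\le j$, the age just after sweep $j$ is at least $i$ exactly when a token released before sweep $j-i+1$ is stopped in each of the next $i$ sweeps. This has probability $\mathbb P(\Lambda_q\ge i)$. The age at that instant is an integer between $0$ and $j$, so its mean is $\mathbb E\min(\Lambda_q,j)$. The right side of (8) is thus

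$$1+\frac2{N+1}\sum_{j=0}^N\mathbb E\min(\Lambda_q,j).$$

As $N\to\infty$, this tends to $1+2hr_q/(1-r_q)=1+2hp_+q/(1-q)$. Letting $q\uparrow1-p_-$ gives $1+2\kappa h$. ∎

*Remark.* The lower bound concerns a scheduler that sees no outcome on any link. It does not cover relays that adapt their schedules to their own receptions. The upper bound remains valid for such relays, since they can ignore that information.

## VII. AoI under Nonlinear Penalties

Let $f:[0,\infty)\to[0,\infty)$ be nondecreasing. Define $A_T^f$ by replacing $\Delta(t)$ with $f(\Delta(t))$ in $A_T$. Call $f$ *doubling* if there is $K\ge1$ such that $f(2x)\le Kf(x)$ for all $x>0$. This is the moderate growth condition familiar from martingale inequalities [16].

**Theorem 4.** *Fix $h\ge1$.*

*(i) If $f$ is doubling, there is a finite $c=c(K,\kappa,h)$ such that $A_T^f(\pi^\circ)\le c\,A_T^f(\pi)$ in every $h$-hop system satisfying (2), for every feasible feedback policy $\pi$, every flow and every $T$.*

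*(ii) Fix $p\in(0,1)$. Suppose there is a finite $c$ such that, in every $h$-hop system with independent errors and success probability $p$, the optimal blind average penalty is at most $c$ times the optimum with feedback. Then $f$ is doubling.*

*Proof.* (i) Put $\Phi(x)\triangleq\int_0^xf(y)\,dy$, $\psi(x)\triangleq xf(x)$ and $\beta\triangleq1+\log_2K$. By (12),

$$\mathbb E\sum_i\Phi(\ell_i)\le A_T^f(\pi).$$

For $a\ge1$, repeated doubling gives $f(ax)\le K^2a^{\log_2K}f(x/2)$. Also $\Phi(x)\ge(x/2)f(x/2)$. Together these give

$$\psi(ax)\le2K^2a^\beta\,\Phi(x). \tag{14}$$

Let $w_k\triangleq2(k+1)^2$. Since $\sum_{k\ge0}1/w_k<1$, the sum $S_j$ of Lemma 4 satisfies

$$S_j\le\max_{i\le j}\,w_{j-i}\,\ell_i\chi_{i,j}.$$

Since $\ell_j\le S_j$, the penalty incurred in cycle $j$ before time $T$ is at most

$$\ell_jf(S_j)\le\psi(S_j)\le\sum_{i\le j}\chi_{i,j}\,\psi(w_{j-i}\ell_i).$$

Sum over $j$, take expectations, and use (14) and Lemma 4. This yields

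$$A_T^f(\pi^\circ)\le2K^2\Big(\sum_{k\ge0}w_k^\beta\,\mathbb P(\Lambda\ge k-1)\Big)A_T^f(\pi).$$

The series converges because $\Lambda$ has an exponential tail.

(ii) Fix $x>0$. Consider the system with one sweep at each of the times $x,2x,\dots$ and no other transmissions. Require every burst on link $1$ to have expected size at most $1/p$.

With feedback, it is feasible to continue every burst until its first success. The average penalty is then at most $f(x)$.

Under a blind policy, Jensen's inequality shows that any two consecutive bursts on link $1$ both fail with probability at least $(1-p)^{2/p}$. When they do, the age is at least $2x$ until the next sweep. The average penalty is therefore at least $(1-p)^{2/p}f(2x)$. Hence $f(2x)\le c(1-p)^{-2/p}f(x)$ for every $x>0$. ∎

*Remark.* Every moment of the age thus has a bounded price. The exponential penalty $e^{\alpha x}-1$ and the deadline penalty $\mathbf 1\{x>x_0\}$, with $\alpha,x_0>0$, do not.

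## VIII. Numerical Results

The table evaluates Theorems 2 and 3. For comparison, it also lists the ratio $2-p$ for the energy harvesting model of [3].

| Channel | Ratio in [3] | Worst-case price, one hop | Slope $2\kappa$ per hop |
|---|---|---|---|
| independent, $p=0.9$ | 1.1 | 1.21 | 0.2 |
| independent, $p=0.5$ | 1.5 | 2.22 | 1.0 |
| independent, $p=0.1$ | 1.9 | 3.41 | 1.8 |
| independent, $p\to0$ | 2 | 3.73 | 2 |
| memory, $[0.5,0.9]$ | – | 2.85 | 1.8 |
| memory, $[0.1,0.9]$ | – | 17.29 | 16.2 |

When one packet in ten is lost independently, removing acknowledgments raises the optimal average age by at most $21\%$ in every one-hop system of our model. Much larger prices require channel memory, long routes or a steeper penalty.

## IX. Conclusion

We compared optimal status updating with and without acknowledgments, in systems where delivery errors follow service and do not affect the queue. Over one hop, we found the exact worst-case ratio of average ages for every range $[p_-,p_+]\subset(0,1)$ of success probabilities. For independent errors its supremum is $2+\sqrt3$. Simulating the acknowledgments achieves this guarantee, and no other blind policy has a better one over all systems. On centrally scheduled fixed routes, the same policy has the best worst-case guarantee to first order in the number of hops. Among nonnegative nondecreasing penalties, a constant guarantee exists exactly for the doubling ones.
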